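\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,booktabs}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\ball}{\mathsf{ball}}
\newcommand{\carve}{\textsc{Carve}}

\title{A One-Lemma Approximation for\\ Mergeable Sum of Radii Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sum of radii problem ($k$-MSR), $n$ points of a metric space must be divided into at most $k$ clusters of minimum total radius. Gadekar proved that, under any mergeable constraint, the problem has a $(\frac83+\eps)$-approximation running in time $2^{O(k\log(k/\eps))}\poly(n)$. Grandoni, Gupta, and Yadav obtained the factor $2+\eps$ from a recursive approximation scheme for the sum of diameters.

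We give a simpler proof of both guarantees. The algorithm takes an arbitrary remaining point, guesses a radius, and removes the remaining points of that ball as one cluster. Its analysis is a single lemma that uses only the triangle inequality. We obtain a deterministic $(2+\eps)$-approximation in time $O(1/\eps)^k\poly(n)$, and the factor $2$ in time $2^{O(k\log k)}\poly(n)$. We also give a short analysis of Gadekar's $\mathrm{W}[2]$-hardness reduction.
\end{abstract}

\section{Introduction}

The sum of radii problem, or $k$-MSR, is a center-based clustering problem in which every cluster pays its own radius. It is NP-hard~\cite{GKKPV}, and much recent work concerns FPT approximations, whose running time is $f(k)\poly(n)$. Without constraints, a $(2+\eps)$-approximation of this kind is easy~\cite{BLS,CXXZ}: take an uncovered point, guess the radius of its optimal cluster, remove the ball of twice that radius, and repeat.

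\paragraph*{Mergeable constraints.}
A constraint is \emph{mergeable}~\cite{AS,CDHRS} if uniting two clusters never destroys feasibility. One example is private clustering, where each cluster needs at least $L$ points. Another is $(\alpha,\beta)$-fair clustering, where the share of each group in each cluster must lie in a prescribed range. The greedy algorithm fails here, because a ball that contains one optimal cluster may also take a part of another.

Carta et al.~\cite{CDHRS} obtained the factor $6+\eps$ for all mergeable constraints, and Bandyapadhyay and Chen~\cite{BC} lowered it to $4+\eps$. The main algorithmic theorem of Gadekar~\cite[Theorem~2]{Gad} gives $\frac83+\eps$ in time $2^{O(k\log(k/\eps))}\poly(n)$. Its proof repairs the greedy solution in stages. It enlarges the balls until every optimal cluster lies in one of them, and then merges each component of their intersection graph. A case analysis on a spanning tree, for a lemma of~\cite{BC}, shows that merging loses a factor of at most $\frac43$.

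\begin{question}\label{q}
Can the greedy algorithm handle mergeable constraints with no repair at all?
\end{question}

It can, if it guesses different radii. Grow the ball until it splits no remaining optimal cluster. Swallowing a split cluster costs at most its diameter, and no cluster is swallowed twice. The radii therefore sum to at most twice the optimum, and mergeability makes the result feasible. Rounding each step to a grid leaves few enough radii to try them all.

\begin{restatable}{theorem}{MainApx}\label{thm:main}
For every $\eps\in(0,1]$, $k$-MSR under a mergeable constraint has a deterministic $(2+\eps)$-approximation running in time $(17/\eps)^k\poly(n)$.
\end{restatable}

This implies Gadekar's theorem, with a smaller factor and a smaller running time. For instance, $\eps=\frac23$ gives the factor $\frac83$ in time $2^{O(k)}\poly(n)$. It also recovers the factor $2+\eps$ for fair and private clustering~\cite[Corollaries~4 and~5]{Gad}, without the assignment subroutines used there. Guessing one optimal center removes $\eps$.

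\begin{restatable}{theorem}{TwoApx}\label{thm:two}
Under a mergeable constraint, $k$-MSR has a deterministic $2$-approximation running in time $(2k^2+1)^k\poly(n)$.
\end{restatable}

Table~\ref{tab} compares these bounds with the earlier ones.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lccc}
\toprule
\textbf{Reference} & \textbf{Factor} & \textbf{Time, up to $\poly(n)$} & \textbf{Deterministic}\\
\midrule
Gadekar~\cite{Gad} & $\frac83+\eps$ & $2^{O(k\log(k/\eps))}$ & yes\\
Grandoni et al.~\cite{GGY} & $2+\eps$ & $O(1/\eps)^k$ & no\\
Grandoni et al.~\cite{GGY} & $2+\eps$ & $O(k/\eps)^k$ & yes\\
Theorem~\ref{thm:main} & $2+\eps$ & $O(1/\eps)^k$ & yes\\
Theorem~\ref{thm:two} & $2$ & $2^{O(k\log k)}$ & yes\\
\bottomrule
\end{tabular}
\caption{Algorithms for $k$-MSR that handle every mergeable constraint.}
\label{tab}
\end{table}

\paragraph*{Comparison with the closest work.}
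The factor $2+\eps$ is due to Grandoni, Gupta, and Yadav~\cite[Theorem~1.3]{GGY}, whose proof is the simplest earlier one we know. They approximate the sum of \emph{diameters} within $1+\eps$, a result we do not recover. Their algorithm cuts the point set at a random distance from one end of a diameter, recurses on both sides, and combines the answers by a $(\min,+)$ convolution. An induction bounds the success probability: either one cluster is nearly optimal, or the cut misses all optimal clusters with probability at least $\eps$. The deterministic version also needs a reduction to metrics with small integer distances.

We too look for a ball that splits no optimal cluster. The difference is that we stop growing at the first such ball we reach. The clusters inside it already pay for its radius, so it is final and needs no recursive call. This removes the two-sided recursion, the convolution, the case distinction, and the probabilistic induction. The metric is never modified.

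Our growth rule is a variant of the \emph{defensive balls} that the same authors use in their scheme for unconstrained $k$-MSR~\cite[Section~1.2.2]{GGY}. A defensive ball grows when it captures the \emph{center} of an optimal cluster, and the growth is charged to that cluster. It may still split other clusters. Our ball grows when it captures \emph{any} point of a remaining cluster, which is what gives feasibility. Ball growing itself is a classical decomposition technique~\cite{Awe}. The extra step in Theorem~\ref{thm:two}, paying for rounding with one exact center, is taken from Feng et al.~\cite{FLFHF}, who use it for capacities.

\paragraph*{Hardness.}
For completeness, we also prove the other principal result of~\cite{Gad}.

\begin{restatable}[Gadekar]{theorem}{Hardness}\label{thm:hard}
Parameterized by $k$, unconstrained $k$-MSR is $\mathrm{W}[2]$-hard. A scheme that achieves the factor $1+\eps$ for all $\eps>0$ cannot run in time $f(k,\eps)\poly(n)$ unless $\mathrm{W}[2]=\mathrm{FPT}$, nor in time $f(k,\eps)n^{o(k)}$ unless the Exponential Time Hypothesis (ETH) fails.
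\end{restatable}

The simplification here is modest. We keep Gadekar's construction, whose analysis builds on Gibson et al.~\cite{GKKPV}. Empty sets replace its auxiliary vertices, and soundness follows by summing one inequality over the centers.

\subsection{Further Related Work}

\paragraph*{Polynomial-time regime.}
For unconstrained $k$-MSR, Charikar and Panigrahy~\cite{CP} gave the first constant factor, and Buchem et al.~\cite{BERW} reached $3+\eps$. A randomized PTAS is now known~\cite{GGYptas}.

\paragraph*{FPT regime.}
Under mergeable constraints, the factor $1+\eps$ is attainable in Euclidean spaces~\cite{DHLSW} and in doubling metrics~\cite{BBGH}. Kumar et al.~\cite{KMOS} prove that the unconstrained problem is $\mathrm{W}[1]$-hard on weighted bipartite graphs when both $k$ and the cost are parameters.

\paragraph*{Organization.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:algo} proves Theorems~\ref{thm:main} and~\ref{thm:two} and uses no outside result. Section~\ref{sec:hard}, which is independent of it, proves Theorem~\ref{thm:hard}.

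\section{Preliminaries}\label{sec:prelim}

\paragraph*{Notations.}
Throughout, $(X,d)$ is a metric space on $n$ points and $k$ is a positive integer. We write $[k]=\{1,\dots,k\}$ and $\ball(p,\rho)=\{x\in X: d(p,x)\le\rho\}$.

\begin{definition}[Sum of Radii]
A \emph{clustering} consists of a set $C\subseteq X$ of at most $k$ centers and a map $\sigma:X\to C$. The \emph{cluster} of $c\in C$ is $\sigma^{-1}(c)$, and $\rad(c)$ is the largest distance from $c$ to a point of this cluster. Centers with empty clusters are discarded. The $k$-MSR problem asks to minimize the \emph{cost} $\sum_{c\in C}\rad(c)$.
\end{definition}

\begin{definition}[Mergeable constraint]
A \emph{constraint} declares certain partitions of $X$ \emph{feasible}. It is \emph{mergeable} if replacing two parts of a feasible partition by their union always gives a feasible partition. A clustering is feasible if its partition into clusters is.
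\end{definition}

As in~\cite{Gad}, we assume that feasibility of a given clustering can be tested in polynomial time. We also assume that a feasible clustering exists, which can be checked by testing $\{X\}$. The minimum cost of a feasible clustering is denoted by $\opt$.

\section{Simpler FPT Approximations}\label{sec:algo}

Fix an optimal feasible clustering. Let its clusters be $\Pi_1^*,\dots,\Pi_m^*$, where $m\le k$, with centers $o_1,\dots,o_m$ and radii $r_1\ge\dots\ge r_m$. Then $r_1$ is a distance between two points of $X$, and $r_1\le\opt\le kr_1$.

\subsection{Greedy Ball Carving}

Algorithm~\ref{alg:carve} turns a sequence of radii into a clustering in $O(kn)$ steps. Its centers are distinct, since $p_j\in P_j$, and its output costs at most $\sum_j\rho_j$.

\begin{algorithm}[ht]
\caption{\carve}\label{alg:carve}
\KwData{The points of $X$ in an arbitrary fixed order, and radii $\rho_1,\dots,\rho_k\ge0$}
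\KwResult{A clustering, or failure}
$Y\gets X$\;
\For{$j=1,\dots,k$}{
  $p_j\gets$ the first point of $Y$\;
  $P_j\gets Y\cap\ball(p_j,\rho_j)$\;
  $Y\gets Y\setminus P_j$\;
  \lIf{$Y=\emptyset$}{\Return the clusters $P_1,\dots,P_j$ with centers $p_1,\dots,p_j$}
}
\Return failure\;
\end{algorithm}

\begin{lemma}\label{lem:carve}
For every $\delta>0$, there are non-negative integer multiples $\rho_1,\dots,\rho_k$ of $\delta$, with sum at most $2\,\opt+k\delta$, on which \carve{} returns a feasible clustering.
\end{lemma}

\begin{proof}
Let $w_i$ be $2r_i$ rounded up to a multiple of $\delta$. Any two points of $\Pi_i^*$ are within distance $w_i$. We choose the radii round by round, keeping $Y$ a union of optimal clusters. In round $j$, start from $\rho_j=0$ and apply this rule:
\begin{quote}
While some $\Pi_i^*\subseteq Y$ has points both inside and outside $\ball(p_j,\rho_j)$, add $w_i$ to $\rho_j$.
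\end{quote}
By the triangle inequality, the enlarged ball contains all of $\Pi_i^*$. Thus $\Pi_i^*$ causes no further increase in this round, and it leaves $Y$ when the round ends. Each $w_i$ is therefore added at most once in the entire run.

When the rule stops, $P_j$ is a union of optimal clusters, and it is non-empty because it contains $p_j$. So $Y$ remains a union of optimal clusters and loses at least one of them in each round. It is empty after at most $k$ rounds, and we set any unused radii to $0$. The output arises from the optimal partition by merging, so it is feasible. Finally,
\[
\sum_{j=1}^k\rho_j\le\sum_{i=1}^m w_i\le 2\,\opt+k\delta.\qedhere
\]
\end{proof}

\subsection{A $(2+\eps)$-Approximation}

It remains to choose the grid and try the radii on it.

\MainApx*

\begin{proof}
For all $x,y\in X$ and $t\in[k]$, put $\delta=\eps\,t\,d(x,y)/k$. Run \carve{} on $(a_1\delta,\dots,a_k\delta)$ for all non-negative integers $a_1,\dots,a_k$ with sum at most $M=\lfloor 4k/\eps+k\rfloor$. Return the cheapest feasible clustering found.

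\medskip\noindent\textbf{Analysis.}
If $\opt=0$, the optimal clusters are singletons, and the all-zero radii produce them. Otherwise, consider the choice $d(x,y)=r_1$ and $t=\lfloor\opt/r_1\rfloor\in[k]$. Then $\opt/2\le tr_1\le\opt$, that is,
\[
\tfrac{\eps}{2}\,\opt\le k\delta\le\eps\,\opt.
\]
Let $\rho_j=a_j\delta$ be the radii from Lemma~\ref{lem:carve}. The left inequality gives $\sum_j a_j\le 2\,\opt/\delta+k\le 4k/\eps+k$, so the algorithm tries these radii. They yield a feasible clustering, and by the right inequality it costs at most $(2+\eps)\opt$.

\medskip\noindent\textbf{Running time.}
There are at most $kn^2$ values of $\delta$. For each of them, the number of runs is
\[
\binom{M+k}{k}\le\Bigl(\frac{e(M+k)}{k}\Bigr)^k\le\Bigl(\frac{6e}{\eps}\Bigr)^k\le\Bigl(\frac{17}{\eps}\Bigr)^k.
\]
A run and its feasibility test take polynomial time.
\end{proof}

\subsection{Improvement to Factor $2$}

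\TwoApx*

\begin{proof}
For all $x,y\in X$, order $X$ with $x$ first and put $\delta=d(x,y)/k$. Run \carve{} on all radii in $\{0,\delta,\dots,2k^2\delta\}^k$, and return the cheapest feasible clustering found. This takes the stated time, and the case $\opt=0$ is as before.

If $\opt>0$, consider $x=o_1$ and $d(x,y)=r_1$. Choose the radii as in the proof of Lemma~\ref{lem:carve}, but start the first round from $\rho_1=r_1=k\delta$. The output is feasible for the same reason. Now $\Pi_1^*$ lies in the first ball from the start, so $w_1$ is never added. Hence
\[
\sum_{j=1}^k\rho_j\le r_1+\sum_{i=2}^m w_i\le r_1+2(\opt-r_1)+k\delta=2\,\opt.
\]
Since $2\,\opt\le 2kr_1=2k^2\delta$, the algorithm tries these radii.
\end{proof}

\section{Hardness of $k$-MSR}\label{sec:hard}

Set Cover asks whether at most $k$ sets from a given list cover a universe $U$. It is $\mathrm{W}[2]$-hard with parameter $k$. Under ETH, it cannot be solved in time $g(k)N^{o(k)}$ on inputs of size $N$, for any computable $g$. See~\cite[Chapters~13 and~14]{Book} for both facts. As usual, $f$ below is computable.

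\Hardness*

\begin{proof}
Take a Set Cover instance. We may assume that $U\neq\emptyset$ and that every element lies in some set. Append $k+1$ empty sets to the list, which does not change the answer.

\medskip\noindent\textbf{Construction.}
Form a graph from the elements of $U$ and $k$ disjoint cliques $L_1,\dots,L_k$. Each clique has one vertex for each set in the list, and this vertex is also adjacent to the elements of that set. Every edge touching $L_i$ has length $\ell_i=2^{i-1}$. The graph is connected, and we let $(X,d)$ be its shortest-path metric. Put $W=\sum_i\ell_i=2^k-1$. We show that a cover exists if and only if $\opt\le W$.

\medskip\noindent\textbf{Completeness.}
Let $S_1,\dots,S_k$ be a cover, with repetitions allowed. For each $i$, take the ball of radius $\ell_i$ around the copy of $S_i$ in $L_i$. These balls cover $X$, and their radii sum to $W$.

\medskip\noindent\textbf{Soundness.}
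Let $(C,\sigma)$ have cost at most $W$. In each $L_i$, pick an empty-set vertex $z_i\notin C$, and charge $\ell_i$ to the center $\sigma(z_i)$. Call this charge \emph{local} if $\sigma(z_i)\in L_i$. A center $c$ receives at most one local charge. Let $h$ be its value, or $0$ if there is none, and note that $\rad(c)\ge h$.

Suppose that $c$ receives a non-local charge, and let $\ell_i$ be the largest one. Every path from $z_i$ to $c$ visits $U$. It needs at least two edges of length $\ell_i$ to get there, and length at least $h$ to continue to $c$. Therefore
\[
\rad(c)\ge 2\ell_i+h>\ell_1+\dots+\ell_i+h.
\]
So the radius of every center is at least its total charge, and is strictly larger if one of its charges is non-local. The charges sum to $W$. Hence all charges are local, and $C$ consists of one center $c_i\in L_i$ of radius exactly $\ell_i$ for each $i\in[k]$. An element within distance $\ell_i$ of $c_i$ belongs to the set that $c_i$ represents. These $k$ sets thus cover $U$, which proves $\mathrm{W}[2]$-hardness.

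\medskip\noindent\textbf{Gap and inapproximability.}
All costs are integers, and $(1+2^{-k})W<W+1$. A $(1+2^{-k})$-approximation therefore decides whether $\opt\le W$. The reduction takes polynomial time and preserves $k$, so the two running times in the theorem would solve Set Cover in time $g(k)\poly(N)$ and $g(k)N^{o(k)}$, respectively.
\end{proof}

\end{document}
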